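# The worst-case price of successive decoding in interference channels without coded time-sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate-splitting with successive decoding reaches every point of a multiple access region. Savov, Fawzi, Wilde, Sen and Hayden asked whether splitting into enough parts also reaches the Han–Kobayashi region of an interference channel. We determine the fraction that single-letter schemes reach in the worst case, when both strategies may use ordinary time-sharing but not coded time-sharing. For every two-user channel with finite classical inputs and finite-dimensional quantum outputs, seven parts per message suffice for $2\sqrt2-2\approx0.828$ times the Han–Kobayashi region. A family of classical channels with strong interference and growing alphabets shows that no number of parts improves this constant. When several receivers must each decode all of $K$ senders, the exact constant is $1-(1-1/K)K^{-1/(K-1)}$, which is asymptotic to $(\ln K)/K$.

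## I. Introduction

A receiver that wants to cancel interference can search all the relevant codebooks at once, or it can decode one message at a time and use each result as side information for the next. The second method needs only point-to-point decoders. With a single receiver it costs nothing in rate, provided that the senders split their messages into suitable parts [6], [7]. With several receivers, the same parts must suit all of them, and a designer would like to know how much rate this can cost.

For two senders and two receivers, the standard benchmark is the Han–Kobayashi region [3], [4], which is based on simultaneous decoding. Savov et al. [1], [2] introduced the quantum version of the problem, building on Winter's successive decoder [8], and Sen proved that the region is achievable with quantum outputs [9]. Section V-D of [1] asks whether successive decoding reaches the whole region once messages may be split into more than two parts. Positive answers were proposed in [10], [11], and Fawzi and Savov showed that those arguments are incomplete [12]. Zhao et al. quantified the loss for Gaussian superposition codebooks [13].

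The closest earlier result is due to Wang, Kim, Chen, Park and Şaşoğlu [14, Theorem 1]. They give a channel and an input distribution for which each finite number of parts, with each choice of decoding orders, yields a proper subset of the simultaneous decoding region. That statement gives no size for the gap and allows it to vanish as the number of parts grows. They also show that sliding-window superposition coding, in which the senders share a schedule of $N$ blocks, recovers the Han–Kobayashi region as $N\to\infty$.

In this paper we prove a gap that is uniform over all input distributions, numbers of parts and decoding orders. We then show that no channel has a larger relative gap.

Section II lists the results, and Section III fixes the model. Section IV treats multiple access channels with several receivers and develops the tools that Section V applies to interference channels. Section VI describes what remains open.

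## II. Summary of results

Let $\mathcal R_{\rm SD}$ be the region of single-letter rate-splitting with successive decoding, with no limit on the number of parts. Let $\mathcal R_{\rm HK}$ be the Han–Kobayashi region. Both are closed convex hulls taken without coded time-sharing. Our main result is that

$$(2\sqrt2-2)\,\mathcal R_{\rm HK}\subseteq\mathcal R_{\rm SD}$$

for every two-user classical-quantum interference channel, and that no larger constant has this property (Theorem 4).

Optimality comes from classical channels for which $\mathcal R_{\rm HK}$ is the capacity region (Theorem 3). For these channels we also allow a coded time-sharing variable with $N$ values, and we determine the remaining loss in $R_1+2R_2$ to within $3/N$ bits. The $1/N$ loss of sliding-window coding is unavoidable in this model.

For $K\ge2$ put

$$\tau_K=K^{-1/(K-1)},\qquad c_K=\tau_K^K+1-\tau_K .$$

Thus $c_2=3/4$, $c_3\approx0.615$ and $c_K\sim(\ln K)/K$. For fixed independent inputs and target rates, one split delivers a fraction arbitrarily close to $c_K$ to every receiver whose multiple access constraints admit the target (Theorem 1). The split does not depend on the channels. The constant is optimal already for two known classical receivers (Theorem 2). Finally, on some $K$-user interference channels $\mathcal R_{\rm SD}$ reaches only a fraction $(1+o(1))(\ln K)/K$ of the sum capacity (Theorem 5).

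## III. Preliminaries

### 1) Notation

Alphabets are finite, Hilbert spaces are finite-dimensional, and $\log$ is base two. We write $X_A=(X_i)_{i\in A}$ and $x^+=\max\{x,0\}$. A *staircase* is a path made of finitely many segments, each of which increases one coordinate.

Our examples have inputs in the field $\mathbb F_q$. We put $\Lambda=\log q$ and define the *deficiency* of an $\mathbb F_q$-valued variable by

$$d(X|V)=1-H(X|V)/\Lambda\in[0,1].$$

The symbol $G=(G_1,G_2,\dots)$ denotes independent uniform nonzero elements of $\mathbb F_q$, independent of the senders' variables.

### 2) Definitions

A classical-quantum interference channel maps inputs $(x_1,x_2)$ to a state $\rho^{B_1B_2}_{x_1,x_2}$. Receiver $j$ holds $B_j$ and wants the message of Sender $j$. Classical channels are a special case, and channels with more users are defined in the same way.

**Definition 1.** Let $U_1,W_1,U_2,W_2$ be independent and let $X_i=f_i(U_i,W_i)$. Consider personal rates $S_i\ge0$ and common rates $T_i\ge0$ satisfying

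$$S_1\le I(U_1;B_1|W_1W_2),\tag{1}$$

$$S_1+T_1\le I(U_1W_1;B_1|W_2),\tag{2}$$

$$S_1+T_2\le I(U_1W_2;B_1|W_1),\tag{3}$$

$$S_1+T_1+T_2\le I(U_1W_1W_2;B_1),\tag{4}$$

and the four inequalities obtained by exchanging the indices 1 and 2. The region $\mathcal R_{\rm HK}$ is the closed convex hull of all resulting pairs $(S_1+T_1,S_2+T_2)$.

This is the form of the region given in [4]. It keeps four of the seven multiple access constraints at each receiver, so it contains the region (HK1)–(HK9) of [1] with $Q$ constant.

### 3) Information processing task

**Definition 2.** A *split code* assigns to each Sender $i$ her own finite set $\mathcal L_i$ of *layers*. Layer $\ell$ has a random variable $V_\ell$ and a rate $r_\ell\ge0$. The $V_\ell$ are independent given a time-sharing variable $Q$, and $X_i$ is a function of $(V_{\mathcal L_i},Q)$. Receiver $j$ has an ordered *list* of distinct layers that includes all the layers he wants. For each $\ell$ in this list we require

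$$r_\ell\le I(V_\ell;B_j|V_{\mathcal P}Q),\tag{5}$$

where $\mathcal P$ is the set of layers before $\ell$ in the list. With $r(\mathcal S)=\sum_{\ell\in\mathcal S}r_\ell$, the rate of Sender $i$ is $R_i=r(\mathcal L_i)$.

The region $\mathcal R_{\rm SD}^{(N)}$ is the closed convex hull of the rates of all split codes in which $Q$ takes at most $N$ values. We put $\mathcal R_{\rm SD}=\mathcal R_{\rm SD}^{(1)}$.

Independent random codebooks and Winter's decoder achieve these rates [8]. The region $\mathcal R_{\rm SD}$ is the one in [1, Section V-D], with any number of parts. Layers of rate zero are allowed; such a layer has a single codeword, which every receiver knows. Except in Lemma 1 and Theorem 3, $Q$ is constant.

Our upper bounds on rates rest on two lemmas.

**Lemma 1.** Let $\mathcal S$ be a set of layers in the list of Receiver $j$. Let $\mathcal T$ be a set of layers disjoint from $\mathcal S$, such that every layer preceding a member of $\mathcal S$ in that list lies in $\mathcal S\cup\mathcal T$. Then

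$$r(\mathcal S)\le I(V_{\mathcal S};B_j|V_{\mathcal T}Q).$$

*Proof.* For $\ell\in\mathcal S$, independence shows that the right side of (5) equals $I(V_\ell;B_jV_{\mathcal P}|Q)$. By data processing and independence, this is at most $I(V_\ell;B_j|V_{\mathcal P\cap\mathcal S}V_{\mathcal T}Q)$. Sum over $\ell\in\mathcal S$ using the chain rule. ∎

**Lemma 2.** Let $(X_1,V_1),\dots,(X_k,V_k)$ be independent pairs of classical variables with $X_i\in\mathbb F_q$, and let $s_i=d(X_i|V_i)$. Then

$$d\Big(\sum_iG_iX_i\,\Big|\,GV_1\cdots V_k\Big)\le\min\Big\{s_1,\dots,s_k,\ \prod_is_i+\frac{3(k-1)}{\Lambda}\Big\}.$$

The proof is in the Appendix.

## IV. Rate-splitting for multiple access channels with several receivers

In this section there are $K\ge2$ senders, and every receiver wants all the messages.

### A. Switch splitting

We use Rimoldi's switch construction [7], which Yagi and Poor applied to interference channels [11]. Fix independent inputs $X_1,\dots,X_K$. Sender $i$ cuts $[0,1)$ into finitely many intervals. Each interval $C$ gets a layer $X_{i,C}$, which is an independent copy of $X_i$. A further independent layer $J_i$, the *switch*, has rate zero and equals $C$ with probability $|C|$. The sender transmits $X_{i,J_i}$.

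We describe her rates by a *load* $\lambda_i:[0,1)\to[0,\infty)$ that is constant on each interval. Layer $C$ has rate $\int_C\lambda_i$, so her total rate is $\int_0^1\lambda_i$. All lists begin with the switches.

For a receiver with output $B$, put $\mu(A)=I(X_A;B)$. Let $F(s)=\mathbb E\,\mu(A)$, where the random set $A$ contains each $i$ independently with probability $s_i$. This is the multilinear extension of $\mu$ [16].

Suppose that the receiver has decoded the layers covering $[0,s_k)$ for each Sender $k$, and let $C$ be the next interval of Sender $i$. Condition on the switches. If $J_i\ne C$, the layer $X_{i,C}$ contributes no information. If $J_i=C$, it contributes

$$I(X_i;B|X_A)=\mu(A\cup\{i\})-\mu(A),$$

where $A$ is the set of other senders whose switches point to decoded layers. The right side of (5) is therefore $|C|\,\partial_iF(s)$. Consequently, the receiver can follow any staircase from the origin, with corners at cut points, provided that

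$$\lambda_i(s_i)\le\partial_iF(s)\quad\text{inside every segment in direction } i.\tag{6}$$

### B. One split for every receiver

**Theorem 1.** Fix independent inputs $X_1,\dots,X_K$, rates $R_1,\dots,R_K\ge0$ and an integer $n\ge1$. There is a switch splitting in which Sender $i$ has rate at least $(c_K-1/n)R_i$, and her layers and their rates depend only on $(K,n,p_{X_i},R_i)$. It can be decoded successively on every classical-quantum channel that satisfies

$$\sum_{i\in A}R_i\le I(X_A;B|X_{A^c})\quad\text{for all }A\subseteq\{1,\dots,K\}.\tag{7}$$

The receiver chooses his order greedily among many thin layers, as in the distributed rate-splitting of Cao and Yeh [15]. The next lemma shows that he never gets stuck. Put

$$\psi(s)=\min\{1,Ks^{K-1}\},\qquad\text{so that}\quad\int_0^1\psi=c_K .$$

**Lemma 3.** Let $\mu$ be a function on subsets of $\{1,\dots,K\}$ with $\mu(\emptyset)=0$. Suppose that the increments $\mu(A\cup\{i\})-\mu(A)$, for $i\notin A$, are nonnegative and nondecreasing in $A$. Then its multilinear extension satisfies, for all $s\in(0,1]^K$,

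$$\Psi(s):=\sum_{i=1}^K\frac{\partial_iF(s)}{\psi(s_i)}\ \ge\ \mu(\{1,\dots,K\}).$$

*Proof.* Each $\partial_iF$ is nonnegative and nondecreasing in every coordinate, and $\psi=1$ on $[\tau_K,1]$. Replacing each $s_i$ by $\min\{s_i,\tau_K\}$ therefore does not increase $\Psi$. So assume $s\in(0,\tau_K]^K$, where

$$K\Psi=\sum_js_j^{1-K}\partial_jF .$$

The function $\partial_iF$ does not depend on $s_i$. For $j\ne i$ it is affine in $s_j$ and nonnegative at $s_j=0$, which gives $s_j\partial_j\partial_iF\le\partial_iF$. Hence

$$K\partial_i\Psi=-(K-1)s_i^{-K}\partial_iF+\sum_{j\ne i}s_j^{1-K}\partial_i\partial_jF\le\partial_iF\sum_{j\ne i}\big(s_j^{-K}-s_i^{-K}\big).$$

The right side is nonpositive when $s_i$ is a smallest coordinate. We can thus raise all the smallest coordinates together, until every coordinate equals $\tau_K$, without increasing $\Psi$. It remains to treat that point.

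Add the elements of $\{1,\dots,K\}$ in a uniformly random order, and let $D_m$ be the expected increment of $\mu$ at step $m+1$. Then $D_0\le\dots\le D_{K-1}$ and $\sum_mD_m=\mu(\{1,\dots,K\})$. Moreover,

$$\Psi(\tau_K,\dots,\tau_K)=\sum_{m=0}^{K-1}Kp_mD_m,\qquad p_m=\binom{K-1}{m}\tau_K^m(1-\tau_K)^{K-1-m}.$$

The sequence $p_m$ is unimodal and $Kp_{K-1}=1$. So the indices with $Kp_m\ge1$ form an interval $\{m_0,\dots,K-1\}$. Since $\sum_m(Kp_m-1)=0$, we obtain

$$\sum_m(Kp_m-1)D_m=\sum_m(Kp_m-1)(D_m-D_{m_0})\ge0.\qquad∎$$

*Proof of Theorem 1.* Use $n$ equal intervals and the loads $\lambda_i(s)=R_i\,\psi(\lfloor ns\rfloor/n)$. Since $\psi$ increases from 0 to 1, we have $\int\lambda_i\ge(c_K-1/n)R_i$.

Let $s$ be a grid point at which $A_0=\{i:s_i<1\}$ is not empty. By (6), it suffices to find $i\in A_0$ with $R_i\psi(s_i)\le\partial_iF(s)$. If some $s_i$ is zero, that index will do.

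Otherwise, apply Lemma 3 to $\tilde\mu(A)=\mu(A\cup A_0^c)-\mu(A_0^c)$. Its hypotheses follow from $\mu(A\cup\{i\})-\mu(A)=I(X_i;BX_A)$ and data processing. At $s$, the extension of $\tilde\mu$ has partial derivatives $\partial_iF(s)$ for $i\in A_0$ and zero for $i\notin A_0$. Thus

$$\sum_{i\in A_0}\frac{\partial_iF(s)}{\psi(s_i)}\ge I(X_{A_0};B|X_{A_0^c})\ge\sum_{i\in A_0}R_i,$$

and a suitable index exists. ∎

### C. A matching example

**Theorem 2.** Consider the classical channel with inputs in $\mathbb F_q$ and outputs

$$B_1=\Big(G,\ \sum_{i=1}^KG_iX_i\Big),\qquad B_2=(L,X_L),$$

where $L$ is independent and uniform on $\{1,\dots,K\}$. With uniform inputs, the rates $R_i=\Lambda/K$ satisfy (7) at both receivers. Every split code with constant $Q$ in which both receivers decode all layers has

$$\sum_iR_i\le c_K\Lambda+3(K-1).$$

Letting $q\to\infty$ shows that $c_K$ cannot be increased in Theorem 1.

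*Proof.* For uniform inputs and nonempty $A$, the right side of (7) is $\Lambda$ at Receiver 1 and $|A|\Lambda/K$ at Receiver 2. This proves the first claim.

Now take any split code, and let $\mathcal P$ be an initial segment of Receiver 1's list. Put $s_i=d(X_i|V_{\mathcal P\cap\mathcal L_i})$, and let $\bar s$ be the mean of the $s_i$. Lemmas 1 and 2 give

$$r(\mathcal P)\le I(V_{\mathcal P};B_1)\le\Lambda\prod_is_i+3(K-1),$$

$$r(\mathcal P^c)\le I(V_{\mathcal P^c};B_2|V_{\mathcal P})=\Lambda(1-\bar s).\tag{8}$$

Adding these, we get

$$\sum_iR_i\le\Lambda\Big(\prod_is_i+1-\bar s\Big)+3(K-1).\tag{9}$$

When $\mathcal P$ grows by one layer, only one coordinate of $s$ can change. The right side of (9) is affine in each coordinate, so (9) holds on the whole staircase joining the successive points $s$. This staircase ends at $(1,\dots,1)$.

If it starts with $\bar s\le\tau_K$, it contains a point with $\bar s=\tau_K$. At that point $\prod_is_i\le\tau_K^K$ by the inequality of arithmetic and geometric means, and the claim follows. If it starts with $\bar s>\tau_K$, then (8) with $\mathcal P=\emptyset$ gives $\sum_iR_i\le(1-\tau_K)\Lambda\le c_K\Lambda$. ∎

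## V. Interference channels

A receiver in an interference channel may abandon unwanted layers, and this changes the constant. We first give the extremal channels and then prove the matching coding theorem.

### A. A gap that survives unlimited splitting

For $0<\theta<1$, let $E\in\{0,1\}$ be an independent variable that equals 1 with probability $\theta$. Consider the classical channel with inputs in $\mathbb F_q$ and outputs

$$B_1=(G,\ G_1X_1+G_2X_2),\qquad B_2=(G,\ E,\ G_1X_1+EG_2X_2).\tag{10}$$

**Theorem 3.** Suppose that $\theta(1-\theta)\Lambda\ge3$. The channel (10) has strong interference. Its capacity region and $\mathcal R_{\rm HK}$ both consist of the nonnegative pairs with

$$R_2\le\theta\Lambda,\qquad R_1+R_2\le\Lambda,$$

and the maximum of $R_1+2R_2$ on this region is $(1+\theta)\Lambda$. For every $N\ge1$,

$$\frac{\theta(1-\theta)\Lambda-3}{N}\ \le\ (1+\theta)\Lambda-\max_{\mathcal R^{(N)}_{\rm SD}}(R_1+2R_2)\ \le\ \frac{\theta(1-\theta)\Lambda}{N}.\tag{11}$$

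The left inequality is the new part. The right one comes from the sliding-window scheme of [14, Section IV-A], written as a split code.

*Proof.* For independent inputs,

$$I(X_1;B_1|X_2)=I(X_1;B_2|X_2)=H(X_1),$$

$$I(X_2;B_2|X_1)=\theta H(X_2)\le H(X_2)=I(X_2;B_1|X_1).$$

So the interference is strong. By Costa and El Gamal [5], the capacity region of such a classical channel is described by $R_1\le I(X_1;B_1|X_2Q)$, $R_2\le I(X_2;B_2|X_1Q)$ and $R_1+R_2\le\min_jI(X_1X_2;B_j|Q)$, with the inputs independent given $Q$. Uniform inputs maximize all these bounds at once and give the stated region. Definition 1 reaches it with uniform $W_i=X_i$ and $S_i=0$.

*The left inequality.* Take any split code and any initial segment $\mathcal P$ of Receiver 1's list. Write $\mathcal P_i=\mathcal P\cap\mathcal L_i$. For each value $u$ of $Q$, put

$$s_u=d(X_1|V_{\mathcal P_1},Q=u),\qquad t_u=d(X_2|V_{\mathcal P_2},Q=u),$$

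$$\Phi_u=d(G_1X_1+G_2X_2|GV_{\mathcal P},Q=u).$$

Lemma 1 at Receiver 1 gives

$$r(\mathcal P_1)+r(\mathcal P_2)\le I(V_{\mathcal P};B_1|Q)\le\Lambda\,\mathbb E\Phi_Q.\tag{12}$$

Lemma 1 at Receiver 2, applied to $\mathcal L_2\setminus\mathcal P_2$ with all other layers in the condition, gives

$$R_2-r(\mathcal P_2)\le\theta H(X_2|V_{\mathcal P_2}Q)=\theta\Lambda(1-\mathbb Et_Q).\tag{13}$$

For a third bound, let $\mathcal S$ be the layers of Receiver 2's list that are not in $\mathcal P_1$. Let $\mathcal S'$ be the layers outside $\mathcal P_1\cup\mathcal S$. Then $\mathcal L_2\subseteq\mathcal S$ and $\mathcal S'\subseteq\mathcal L_1$. By Lemma 1,

$$r(\mathcal S)\le I(V_{\mathcal S};B_2|V_{\mathcal P_1}Q),\qquad r(\mathcal S')\le I(V_{\mathcal S'};B_1|V_{\mathcal P_1}V_{\mathcal S}Q).$$

In the last expression the condition determines $X_2$, and given $X_2$ either output determines $X_1$. That expression therefore equals $H(X_1|V_{\mathcal P_1}V_{\mathcal S}Q)$ and is unchanged if $B_1$ is replaced by $B_2$. The chain rule now gives

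$$\begin{aligned}R_1+R_2-r(\mathcal P_1)&\le I(X_1X_2;B_2|V_{\mathcal P_1}Q)\\&\le(1-\theta)\Lambda(1-\mathbb Es_Q)+\theta\Lambda.\end{aligned}\tag{14}$$

The sum of (12), (13) and (14) is

$$R_1+2R_2\le(1+\theta)\Lambda-\Lambda\,\mathbb E\big[(1-\theta)s_Q+\theta t_Q-\Phi_Q\big].$$

By Lemma 2, $\Phi_u\le\min\{s_u,t_u\}$, so the bracket is nonnegative for every $u$. Keep only a most likely value $u$, whose probability is $p\ge1/N$, and drop the subscript. Lemma 2 also gives $\Phi\le st+3/\Lambda$, so

$$R_1+2R_2\le(1+\theta)\Lambda-p\big[\Lambda\big((1-\theta)s+\theta t-st\big)-3\big].\tag{15}$$

As in Theorem 2, this inequality extends to the staircase joining the points $(s,t)$ of successive initial segments. The staircase ends with $s=1$, because Receiver 1 decodes all of $\mathcal L_1$.

If it starts with $s\le\theta$, it contains a point with $s=\theta$. There the bracket in (15) equals $\theta(1-\theta)\Lambda-3$, whatever the value of $t$. If it starts with $s>\theta$, add only (13) and (14), with $\mathcal P=\emptyset$. This gives $R_1+2R_2\le(1+\theta)\Lambda-p\,\theta(1-\theta)\Lambda$. In both cases the claimed bound holds, and being linear it passes to the closed convex hull.

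*The right inequality.* Let $Q$ be uniform on $\{1,\dots,N\}$. Sender 1 has uniform layers $Y_0,\dots,Y_N\in\mathbb F_q$ and a binary switch. She sends $Y_{Q-1}$ with probability $\theta$ and $Y_Q$ otherwise. Sender 2 has uniform layers $Z_1,\dots,Z_N$ and sends $Z_Q$. After the switch, Receiver 1 decodes $Y_0,Z_1,Y_1,\dots,Z_N,Y_N$, and Receiver 2 decodes $Y_0,\dots,Y_N,Z_1,\dots,Z_N$.

For each layer, the right side of (5) is $\Lambda$ times the probability that it is the only undecoded layer in the received sum. Both receivers therefore accept the following rates: zero for $Y_0$, $(1-\theta)\Lambda/N$ for each of $Y_1,\dots,Y_{N-1}$, $(1-\theta)^2\Lambda/N$ for $Y_N$, and $\theta\Lambda/N$ for each $Z_k$. These give $R_1=(1-\theta)(1-\theta/N)\Lambda$ and $R_2=\theta\Lambda$. ∎

### B. Rates achievable by successive decoding

**Theorem 4.** Every two-user classical-quantum interference channel satisfies

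$$(2\sqrt2-2)\,\mathcal R_{\rm HK}\subseteq\mathcal R_{\rm SD},$$

where both regions are taken without coded time-sharing. Split codes with at most seven layers of positive rate per sender suffice. The inclusion fails for every larger constant, even among classical channels with strong interference.

Write $\kappa=3-2\sqrt2$, so that the constant is $1-\kappa$. It enters through the inequalities

$$\frac{xy}{x+y}\le\kappa(x+2y),\qquad \xi(1-\xi)\le\kappa(1+\xi),\tag{16}$$

valid for $x>0$, $y\ge0$ and real $\xi$. They restate $(x-\sqrt2y)^2\ge0$ and $(\xi-\sqrt2+1)^2\ge0$.

We will switch-split the two common messages and reduce the theorem to a problem about two staircases in the unit square. In that problem Receiver $j$ is described by two numbers $\alpha_j,\beta_j\ge0$, and we put $\Delta_j=\alpha_j+\beta_j$.

A *plan* is a pair of staircases starting at $(0,0)$ in the $(s,t)$-square. The first ends at a point $(1,1-\phi_1)$ and the second at a point $(1-\phi_2,1)$. Staircase $j$ defines two functions:

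$$u_j(s)=\Delta_jt-\alpha_j\quad\text{for $(s,t)$ on a horizontal segment},$$

$$v_j(t)=\Delta_js-\beta_j\quad\text{for $(s,t)$ on a vertical segment}.$$

Beyond the end of the staircase they equal $+\infty$. The *losses* of the plan are

$$\ell_1=-\int_0^1\min\{u_1,u_2\},\qquad\ell_2=-\int_0^1\min\{v_1,v_2\}.$$

**Lemma 4.** Suppose that $0<\alpha_j\le T_1$ and $0<\beta_j\le T_2$ for $j=1,2$. Then some convex combination of plans has, on average, $\ell_i\le\kappa T_i$ and $\phi_i\le\kappa$ for $i=1,2$. The corners and endpoints of each plan used cut each axis into at most five intervals.

*Proof.* By decreasing the $T_i$ and rescaling, we may assume that $T_1=\max_j\alpha_j$, $T_2=\max_j\beta_j$ and $T_1+T_2=1$. Put $\sigma_j=\beta_j/\Delta_j$.

*Step 1: complete plans.* If staircase $j$ ends at $(1,1)$, then $\int t\,ds+\int s\,dt=1$ along it, so

$$\int u_j+\int v_j=0.\tag{17}$$

Call a plan *complete* if both staircases end at $(1,1)$. For $0\le w\le\min_j\beta_j$ and $0\le b\le1$, let $P(w,b)$ be the complete plan in which staircase $j$ visits

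$$(0,0),\ (\sigma_j',0),\ (\sigma_j',b),\ (\sigma_j,b),\ (\sigma_j,1),\ (1,1),\qquad\sigma_j'=\sigma_j-w/\Delta_j.$$

Both $v_j$ equal $-w$ on $[0,b)$ and zero afterwards. The function $u_j$ takes the values $-\alpha_j$, $\Delta_jb-\alpha_j$ and $\beta_j$, with jumps at $\sigma_j'$ and $\sigma_j$. By (17), both $u_j$ have integral $z=wb$. Put

$$\Sigma=\int(u_1-u_2)^+=\int(u_2-u_1)^+ .$$

The losses of $P(w,b)$ are then $(\Sigma-z,z)$.

The reflection $(s,t)\mapsto(1-t,1-s)$ gives another complete plan, whose functions are $-v_j(1-s)$ and $-u_j(1-t)$. Its losses are $(-z,\Sigma+z)$.

Let $M$ be the value of $\Sigma$ when $w=0$. In that case the functions $T_1+u_j$ are nondecreasing, take values in $[0,1]$ and have integral $T_1$. Chebyshev's integral inequality gives

$$T_1-M=\int\min_j(T_1+u_j)\ge\int(T_1+u_1)(T_1+u_2)\ge T_1^2 .$$

Together with (16), this yields

$$M\le T_1T_2\le\kappa(1+T_2).\tag{18}$$

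*Step 2: savings.* Call $z\in[0,M]$ a *saving* if there are plans from Step 1 with losses $(M-2z,z)$ and $(-z,M)$. Zero is always a saving.

Suppose that $\alpha_1\ge\alpha_2$ and $\sigma_1\le\sigma_2$, and write

$$h=\alpha_1-\alpha_2,\qquad e=\alpha_2+\beta_1,\qquad\gamma=\sigma_2-\sigma_1 .$$

We claim that

$$z=\min\{\beta_1,\Delta_2\gamma\}\cdot\min\{h/\Delta_1,\ e/\Delta_2\}\tag{19}$$

is a saving. Take $w$ and $b$ to be the two factors. They are admissible because $\Delta_2\gamma\le\beta_2$ and $h\le\Delta_1$.

In the plan $P(0,b)$, the difference $u_1-u_2$ equals $-h$ on $[0,\sigma_1)$, equals $e$ on $[\sigma_1,\sigma_2)$, and equals $\beta_1-\beta_2$ on $[\sigma_2,1)$. Passing to $P(w,b)$ raises it by $\Delta_1b\le h$ on $[\sigma_1',\sigma_1)$. It also lowers it by $\Delta_2b\le e$ on $[\sigma_2',\sigma_2)$, which lies inside $[\sigma_1,\sigma_2)$. Hence $\Sigma=M-wb$, which proves the claim.

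*Step 3: a sufficient condition.* Let $z$ be a saving. Suppose that an auxiliary plan has losses $(-\omega,\omega)$ with $\omega\ge0$, and has $\phi_1=0$ and $\phi_2=\phi$. We show that the lemma holds if some $\pi\in[0,1]$ satisfies

$$\pi\phi\le\kappa,\qquad(1-\pi)(M-z)\le\kappa,\qquad(1-\pi)M+\pi\omega\le\kappa(1+T_2).\tag{20}$$

Consider the broken line through the three loss vectors

$$(M,0),\qquad(1-\pi)(M-2z,z)+\pi(-\omega,\omega),\qquad(1-\pi)(-z,M)+\pi(-\omega,\omega).$$

Each of its points comes from a combination of plans with $\phi_1=0$ and $\phi_2\le\kappa$. By (18) and (20), the first segment has $\ell_1+2\ell_2\le\kappa(1+T_2)$ and the second has $\ell_1+\ell_2\le\kappa$. On either segment, a point with $\ell_2=\kappa T_2$ therefore has $\ell_1\le\kappa T_1$. If there is no such point, then the last vertex has $\ell_2<\kappa T_2$ and $\ell_1\le0$.

For $\pi=0$ no auxiliary plan is needed, and (20) reduces to $M-z\le\kappa$.

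*Step 4: the case $(\alpha_1-\alpha_2)(\beta_1-\beta_2)\le0$.* Here we use only complete plans, so the receivers and the senders may be relabelled separately. We may assume that $h=\alpha_1-\alpha_2\ge0$ and $g:=\beta_2-\beta_1\ge0$. Exchanging both the senders and the receivers swaps $g$ and $h$, so we may also assume $h\ge g$. Then

$$e+g+h=1,\qquad\Delta_1=e+h,\qquad\Delta_2=e+g .$$

With $p=\beta_1/e\in(0,1)$, we have

$$\gamma=1-\frac{\beta_1}{\Delta_1}-\frac{\alpha_2}{\Delta_2}=p\frac h{\Delta_1}+(1-p)\frac g{\Delta_2}\ge0,\qquad M=e\gamma .$$

By (16), $eg/\Delta_2\le\kappa(e+2g)\le\kappa$. The saving (19) is one of four products, and each satisfies $M-z\le\kappa$:

- If $z=\beta_1h/\Delta_1$, then $M-z=(1-p)eg/\Delta_2\le\kappa$.
- If $z=\beta_1e/\Delta_2$, then $M-z=p\,(eh/\Delta_1-e^2/\Delta_2)+(1-p)eg/\Delta_2$. The expression in the first parentheses is at most $e-e^2/\Delta_2=eg/\Delta_2$, so $M-z\le\kappa$.
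- If $z=\Delta_2\gamma h/\Delta_1$, put $a=h/\Delta_1$. Then $z\ge e\gamma a$. Also $\gamma\le a$, because $g\le h$, and $e=(1-a)\Delta_1\le1-a$. Hence $M-z\le a(1-a)^2\le4/27<\kappa$.
- If $z=\gamma e$, then $M-z=0$.

*Step 5: the remaining case.* Exchanging both the senders and the receivers is a symmetry of the full problem. So we may assume $\alpha_1>\alpha_2$ and $\beta_1>\beta_2$. Write $\theta=T_2$ and $\bar\theta=1-\theta$. Then $\alpha_1=\bar\theta$, $\beta_1=\sigma_1=\theta$ and $\Delta_2<\Delta_1=1$.

We first find a saving $z$, an auxiliary plan and a number $m\in(0,\bar\theta]$ such that, with $\delta=\omega/\phi$,

$$\phi=\bar\theta+\omega,\qquad0\le M-z\le m(\theta-\delta m).\tag{21}$$

Suppose first that $\sigma_2\le\theta$. Take $P(0,0)$, but stop the second staircase at $(\theta,1)$. On $[0,\theta)$ we have $u_1=-\alpha_1\le u_2$, so $\min\{u_1,u_2\}=u_1$ everywhere and both losses vanish. By (18), condition (21) holds with $z=\omega=0$ and $m=\phi=\bar\theta$.

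Suppose next that $\sigma_2>\theta$. Then $M=\int(u_2-u_1)^+=\theta h$. Since $\Delta_2\gamma\le\beta_1$ and $e\ge\Delta_2$, the saving (19) is $z=\Delta_2\gamma h$. Put

$$s^*=\frac{\beta_1-\beta_2}{1-\Delta_2},\qquad\omega=\theta-s^*=\frac{\Delta_2\gamma}{1-\Delta_2},\qquad\phi=1-s^*=\frac{h}{1-\Delta_2}.$$

Let both staircases visit $(0,0)$, $(s^*,0)$ and $(s^*,1)$, and let only the first continue to $(1,1)$. Then $v_1=v_2=-\omega$ and $\min\{u_1,u_2\}=u_1$. By (17), the losses are $(-\omega,\omega)$. Since $z=\delta h^2$, condition (21) holds with $m=h$.

It remains to verify (20). If $\bar\theta\le\kappa$, then $M\le\kappa$ by (18), and $\pi=0$ works. Otherwise put

$$\eta=\kappa/\bar\theta<1,\qquad\pi=(\eta-\delta)^+ .$$

By (21), $\bar\theta=(1-\delta)\phi$. Therefore $\pi\phi=\bar\theta(\eta-\delta)^+/(1-\delta)\le\bar\theta\eta=\kappa$, which is the first condition.

For the second, let $\xi=\theta-\delta m$, which is nonnegative by (21). Then

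$$(1-\pi)m\le(1-\eta)m+\delta m\le\bar\theta-\kappa+\delta m=1-\xi-\kappa .$$

By (21) and (16), $(1-\pi)(M-z)\le\xi(1-\xi-\kappa)\le\kappa$.

The third condition is (18) if $\pi=0$, so assume $\delta<\eta$. Let $\zeta=\kappa(1+\theta)-\theta\bar\theta$, which is nonnegative by (16). Then

$$\omega-\theta\bar\theta=\phi\big(\delta(1+\theta)-\theta\big)\le\phi\big(\eta(1+\theta)-\theta\big)=\phi\zeta/\bar\theta .$$

Using $M\le\theta\bar\theta$ and $\pi\phi\le\kappa$, we conclude that

$$(1-\pi)M+\pi\omega\le\theta\bar\theta+\pi(\omega-\theta\bar\theta)\le\theta\bar\theta+\eta\zeta\le\kappa(1+\theta).\qquad∎$$

*Proof of Theorem 4.* Since $\mathcal R_{\rm SD}$ is closed and convex, it suffices to treat one distribution and one pair $(R_1,R_2)=(S_1+T_1,S_2+T_2)$ from Definition 1.

We first transfer rate from common to personal messages, in the spirit of Şaşoğlu's analysis of this region [10]. Among all admissible decompositions of $(R_1,R_2)$, choose one that minimizes $T_1+T_2$. Moving rate from $T_1$ to $S_1$ can violate only (1), (3) or $T_1\ge0$, so one of these is tight. Hence Receiver 1 is of at least one of the following two types.

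*Type I: (1) is tight.* Subtracting it from (2)–(4) gives

$$T_1\le I(W_1;B_1|W_2),\qquad T_2\le I(W_2;B_1|W_1),\qquad T_1+T_2\le I(W_1W_2;B_1).$$

Put $\alpha_1=(T_1-I(W_1;B_1))^+$ and $\beta_1=(T_2-I(W_2;B_1))^+$. The three inequalities imply $I(W_1;B_1|W_2)\ge T_1+\beta_1$ and $I(W_2;B_1|W_1)\ge T_2+\alpha_1$. The multilinear extension of $A\mapsto I(W_A;B_1)$ therefore satisfies

$$\partial_1F(s,t)\ge T_1+\Delta_1t-\alpha_1,\qquad\partial_2F(s,t)\ge T_2+\Delta_1s-\beta_1.\tag{22}$$

*Type II: (3) is tight or $T_1=0$.* In either case $T_1\le I(W_1;B_1)$; in the first, subtract (3) from (4). Put $\alpha_1=\beta_1=0$.

Classify Receiver 2 in the same way. For Type I put $\alpha_2=(T_1-I(W_1;B_2))^+$ and $\beta_2=(T_2-I(W_2;B_2))^+$, and for Type II put $\alpha_2=\beta_2=0$. In all cases $\alpha_j\le T_1$ and $\beta_j\le T_2$.

We claim that every plan yields a split code in which Sender $i$ has rate at least

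$$T_i-\ell_i+(1-\phi_i)S_i.\tag{23}$$

Switch-split $W_1$ and $W_2$ at the corners and endpoints of the plan, with the nonnegative loads

$$\lambda_1=T_1+\min\{u_1,u_2\},\qquad\lambda_2=T_2+\min\{v_1,v_2\}.$$

The common rates are then $T_i-\ell_i$. We describe Receiver 1's list; Receiver 2 is symmetric.

If he is of Type I, then (6) and (22) let him follow his staircase. At its end he knows $W_1$, and he knows $W_2$ with probability $1-\phi_1$. He then decodes $U_1$ as a single layer, at a rate of at least $(1-\phi_1)I(U_1;B_1|W_1W_2)=(1-\phi_1)S_1$.

If he is of Type II, then $\lambda_1\le T_1$ everywhere and $\lambda_2\le T_2$ on $[0,1-\phi_1)$. He first decodes all layers of $W_1$, which is possible because $T_1\le I(W_1;B_1)$. If $T_2>I(W_2;B_1|W_1U_1)$, then (3) gives $S_1\le I(U_1;B_1|W_1)$, and he decodes $U_1$ next. Otherwise let $\nu\in[0,1]$ be the least number with

$$T_2\le(1-\nu)I(W_2;B_1|W_1)+\nu I(W_2;B_1|W_1U_1).\tag{24}$$

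Then

$$S_1\le\nu I(U_1;B_1|W_1)+(1-\nu)I(U_1;B_1|W_1W_2).\tag{25}$$

Indeed, for $\nu=0$ this is (1). For $\nu>0$, inequality (24) is an equality, and we subtract it from (3).

Split $U_1$, with its own independent switch, into two layers of probabilities $\nu$ and $1-\nu$. The receiver decodes the first at rate $\nu I(U_1;B_1|W_1)$. By (24) he can next decode the layers of $W_2$ covering $[0,1-\phi_1)$. He then decodes the second layer of $U_1$ at a rate of at least $(1-\nu)(1-\phi_1)I(U_1;B_1|W_1W_2)$. By (25) the personal rate is at least $(1-\phi_1)S_1$. This split leaves $U_1$ with the same distribution, independent of the switches and of the layers of $W_1,W_2,U_2$. It therefore does not affect Receiver 2, and (23) follows.

Now apply Lemma 4 after adding $\epsilon>0$ to every $\alpha_j$, $\beta_j$ and $T_i$. For a fixed plan this changes each finite value of $u_j$ and $v_j$ by at most $\epsilon$. With the original parameters, the resulting combination of plans thus has $\ell_i\le\kappa T_i+2\epsilon$ and $\phi_i\le\kappa$. By (23), time-sharing among the corresponding codes gives rates of at least $(1-\kappa)R_i-2\epsilon$. Letting $\epsilon\to0$ proves the inclusion. Each sender has used at most five common layers and two personal layers, besides the switches.

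For optimality, take the channel (10) with $\theta=\sqrt2-1$. If $c\,\mathcal R_{\rm HK}\subseteq\mathcal R_{\rm SD}$, then (11) with $N=1$ gives

$$c\le\frac{1+\theta^2}{1+\theta}+\frac{3}{(1+\theta)\Lambda}=2\sqrt2-2+\frac{3}{\sqrt2\,\Lambda}.$$

Let $q\to\infty$. ∎

### C. Many users

**Theorem 5.** Let $K\ge3$, and let $E\in\{0,1\}$ be an independent variable that equals 1 with probability $1/K$. The classical $K$-user interference channel with inputs in $\mathbb F_q$ and outputs

$$B_j=\Big(G,\ E,\ EG_jX_j+\sum_{i\ne j}G_iX_i\Big)$$

has capacity region $[0,\Lambda/K]^K$, and so has sum capacity $\Lambda$. However,

$$c_K\Lambda\ \le\ \max_{\mathcal R_{\rm SD}}\sum_iR_i\ \le\ \Big(c_{K-1}+\frac1K\Big)\Lambda+3(K-2).$$

If $\Lambda\ge K^2$, both bounds are $(1+o(1))\Lambda(\ln K)/K$ as $K\to\infty$.

*Proof.* Given the other inputs, Receiver $j$ sees an erasure channel of capacity $\Lambda/K$, so $R_j\le\Lambda/K$. For uniform inputs, the right side of (7) at Receiver $j$ is $\Lambda/K$ when $A=\{j\}$ and is $\Lambda$ for every other nonempty $A$. Thus the rates $\Lambda/K$ satisfy (7) at all receivers. Random codebooks with classical simultaneous decoding achieve them, and Theorem 1 gives the lower bound.

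For the upper bound, take a split code and an initial segment $\mathcal P$ of Receiver $j$'s list. Put $s_i=d(X_i|V_{\mathcal P\cap\mathcal L_i})$, and let $\bar s$ be the mean of the $s_i$ with $i\ne j$. Lemma 1 at Receiver $i$ gives $r(\mathcal L_i\setminus\mathcal P)\le\Lambda(1-s_i)/K$. Summing over $i$, and applying Lemmas 1 and 2 at Receiver $j$, we obtain

$$r(\mathcal P^c)\le\Lambda\Big(1-\bar s+\frac1K\Big),\qquad r(\mathcal P)\le\Lambda\prod_{i\ne j}s_i+3(K-2).$$

The second inequality uses the fact that adding the conditionally independent term $EG_jX_j$ cannot decrease entropy.

Suppose that, for some $j$, the whole list has $\bar s\ge\tau_{K-1}$. Then the staircase argument of Theorem 2, applied to the $K-1$ coordinates $i\ne j$, gives the upper bound.

Otherwise, for each $j$ let $\mathcal P$ be the whole list of Receiver $j$, so that $\bar s<\tau_{K-1}$. Only the event $E=1$ conveys information about $X_j$. Lemmas 1 and 2 give

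$$R_j\le I(V_{\mathcal L_j};B_j|V_{\mathcal P\setminus\mathcal L_j})\le\frac1K\Big(\Lambda\tau_{K-1}^{K-1}+3(K-2)\Big).$$

Sum over $j$ and use $\tau_{K-1}^{K-1}\le c_{K-1}$. ∎

## VI. Discussion

In the worst case for two users, unlimited splitting does no better than seven parts per message. The obstruction is the product in Lemma 2: without a shared schedule, what a receiver has learned about one sender is independent of what he has learned about the other. Coded time-sharing removes this independence, and Theorem 3 measures how quickly the loss then disappears.

Several questions remain. Our upper bounds concern the single-letter layers of Definition 2, and we have no lower bound on the loss when that definition is applied to blocks of several channel uses. Theorem 4 makes no claim about Han–Kobayashi rates that need coded time-sharing. Its constant is attained for the weighted sum $R_1+2R_2$, and we have not determined the worst case for the plain sum rate. Finally, the extremal channels have large alphabets, and we do not know the best constants for binary inputs or for Gaussian channels.

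## Appendix

### A. Entropy of a sum with random coefficients

We prove Lemma 2. The main step is a collision estimate of the kind used for the leftover hash lemma [17].

Conditioning on all $X_j$ with $j\ne i$ shows that the conditional entropy of the sum is at least $H(X_i|V_i)$. This gives the bounds $s_i$.

For the product bound, first let $X,Y\in\mathbb F_q$ be independent. Let $G$ be a single independent uniform nonzero element, and put $Z=X+GY$. For fixed $x$ and $y$,

$$\mathbb E_G\,p_{Z|G}(x+Gy\,|\,G)=\sum_{y'}p_Y(y')\,\mathbb E_G\,p_X\big(x+G(y-y')\big)\le p_X(x)p_Y(y)+\frac1{q-1}.$$

By Jensen's inequality,

$$\Lambda\,d(Z|G)=\mathbb E\log\big(q\,p_{Z|G}(Z|G)\big)\le\mathbb E\log\big(q\,p_X(X)p_Y(Y)+2\big).$$

Put $a=(\log_q(q\,p_X(X)))^+$ and $b=(\log_q(q\,p_Y(Y)))^+$. These are independent variables in $[0,1]$, and

$$q\,p_X(X)p_Y(Y)\le q^{a+b-1}\le q^{ab}.$$

Since $q^{ab}+2\le3q^{ab}$, we get $d(Z|G)\le\mathbb Ea\,\mathbb Eb+(\log3)/\Lambda$.

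Let $c=\max_{0<t\le1}t\log(1/t)<0.54$. Then

$$\Lambda\big(\mathbb Ea-d(X)\big)=\frac1q\sum_{x:\ 0<qp_X(x)<1}q\,p_X(x)\log\frac1{q\,p_X(x)}\le c,$$

and the same holds for $b$ and $Y$. Hence $\mathbb Ea\,\mathbb Eb\le d(X)d(Y)+2c/\Lambda$. As $2c+\log3<3$, we conclude that

$$d(X+GY|G)\le d(X)d(Y)+3/\Lambda.\tag{26}$$

Now let $d_m$ be the deficiency of $\sum_{i\le m}G_iX_i$ given $(G_i,V_i)_{i\le m}$, so that $d_1=s_1$. Apply (26) conditionally on $(G_i,V_i)_{i<m}$ and on $V_m$. These two conditions are independent, so averaging gives $d_m\le d_{m-1}s_m+3/\Lambda$. Induction on $m$ completes the proof. ∎
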